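\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\mean}[1]{\langle #1\rangle}

\begin{document}

\title{The Average Flow of Two Roads with One Priority Junction Need Not Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farhi, Goursat and Quadrat describe two circular roads sharing a priority junction by a piecewise linear, non-monotone dynamics. Its growth rate is the average flow, and they left open whether this rate exists for every initial marking. We show that it does not. Let $n$ and $m$ be the lengths of the roads with and without priority. If $m$ is odd, $n$ is even, and $n-m$ lies between an absolute constant and $m/4$, there is one density at which the lower and upper limits of the time-averaged flow can be placed anywhere in $[0,1/8]$, up to an error $O((n-m)/m)$. The maximal flow is $1/4$. If $m>n$ are both odd and $n$ is large, the growth rate fails to exist for some marking at every density of the recession phase, apart from a bounded number of vehicles at its two ends. In this second case the oscillation obtained is exponentially small. In both cases the dynamics has positive topological entropy. The markings are real-valued, as the model allows, and are specially constructed.
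\end{abstract}

\section{Introduction}

A fundamental diagram gives the average flow of a road network as a function of its density. To draw it, one has to know that the average exists and that the density determines it. We examine these two points on the model of two roads with one junction introduced in~\cite{FGQ}. For suitable road lengths and densities, we prove the following.
\begin{itemize}
\item The time average of the flow may have no limit.
\item Its oscillation need not vanish when the roads become long. It can cover almost one half of the range of possible flows.
\item Non-existence also occurs along the recession phase, with a small amplitude.
\item The dynamics of a single junction is chaotic.
\end{itemize}

The long-run behavior of such systems has been approached in several ways.
\begin{itemize}
\item For monotone and additively homogeneous maps, the growth rate exists if the map is piecewise linear (Kohlberg~\cite{Koh}) or satisfies a connectivity condition (Gaubert and Gunawardena~\cite{GG}). Gunawardena and Keane~\cite{GK} gave a monotone counterexample, which is not piecewise linear. A priority rule destroys monotonicity.

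\item For the junction, the additive eigenvalues are computed in~\cite{FGQ,Far}. In~\cite{FGQ} the growth rate is shown to exist almost everywhere with respect to an invariant measure. The authors point out that what is wanted is its existence for the actual trajectory, which starts from zero counters and a given marking. Their chaotic example is built on the tent map and is not a traffic system. The companion paper~\cite{Phases} reports, from simulations, that the influence of the initial marking disappears on long roads. It notes that chaos was neither clearly observed nor excluded.

\item Allamigeon, Capetillo and Gaubert~\cite{ACG} prove that stationary regimes exist for a wide class of dynamics with priorities. This does not decide the behavior of the other trajectories.

\item Poincar\'e maps have been used to find oscillations and multivalued diagrams in other small road networks~\cite{Jin,GJG}. Chaos in fluid systems with switching controls goes back to Chase, Serrano and Ramadge~\cite{CSR}.
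\end{itemize}

We answer the existence question of~\cite{FGQ} in the negative, on the unmodified model. The trajectories that we build are stop-and-go waves. When the junction stops, its flow decays geometrically, and these small tails shift the later restarts. The accumulated shift acts in one direction, except when a restart falls in a narrow window near an integer time. It then acts in the other direction, by an adjustable amount. We prescribe which restarts fall in the windows and adjust the amounts by a fixed point argument. Prescribing an itinerary and then solving for the orbit is in the spirit of the anti-integrable method of Aubry and Abramovici~\cite{AA}.

The results concern the fluid model and require parity conditions on the road lengths. We make no claim about typical or integer markings. In particular, there is no conflict with the almost everywhere theorem of~\cite{FGQ}.

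The paper has three parts. Section~\ref{Dyn} recalls the dynamics and reduces it to one counter. Section~\ref{Waves} gives an exact recursion for the waves and shows how to steer them. Section~\ref{Appl} draws the consequences for the average flow. Two direct verifications are left to the Appendix.

\section{Junction Dynamics}\label{Dyn}

\subsection{Two roads with one junction}

The priority road consists of the sections $1,\dots,n-1$ and the other road of the sections $n+1,\dots,n+m-1$, where $m,n\geq3$. The indices $n$ and $n+m$ refer to the junction. A \emph{marking} is a vector $a\in[0,1]^{n+m}$ such that $\bar a=1-a_n-a_{n+m}\geq0$. It contains $M=\sum_ia_i$ vehicles, and its density is $M/(n+m-1)$. In standard notation, the counters of~\cite{FGQ} satisfy $q^0=0$ and
\begin{equation}\label{model}
\begin{cases}
q_i^{k+1}=\min\{a_{i-1}+q_{i-1}^k,\;1-a_i+q_{i+1}^k\},\qquad i\neq1,n,n+1,n+m,\\
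q_n^{k+1}=\min\{\bar a+q_1^k+q_{n+1}^k-q_{n+m}^k,\;a_{n-1}+q_{n-1}^k\},\\
q_{n+m}^{k+1}=\min\{\bar a+q_1^k+q_{n+1}^k-q_n^{k+1},\;a_{n+m-1}+q_{n+m-1}^k\},\\
q_1^{k+1}=\min\{a_n+(q_n^k+q_{n+m}^k)/2,\;1-a_1+q_2^k\},\\
q_{n+1}^{k+1}=\min\{a_{n+m}+(q_n^k+q_{n+m}^k)/2,\;1-a_{n+1}+q_{n+2}^k\}.
\end{cases}
\end{equation}
It is proved in~\cite{FGQ} that the counters are nondecreasing and that their differences are bounded. Hence
$$\chi^-=\liminf_k q_i^k/k,\qquad \chi^+=\limsup_k q_i^k/k$$
do not depend on $i$. The \emph{growth rate}, or average flow, exists when $\chi^-=\chi^+$.

Put $M_*=(3m+n-2)/4$. The nonnegative eigenvalues found in~\cite{FGQ} are:
\begin{itemize}
\item $M/(n+m)$ for $M\leq(n+m)/4$;
\item $1/4$ for $(n+m)/4\leq M\leq M_*$;
\item $(m-M)/(m-n+2)$ for $M$ between $M_*$ and $m$;
\item $0$ for $M\geq m$.
\end{itemize}
When $m>n$, the interval $M_*<M<m$ is the \emph{recession phase}.

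The marking at time $k$ is
\begin{equation}\label{rebase}
\begin{gathered}
a_i(k)=a_i+q_i^k-q_{i+1}^k\qquad(i\neq n,n+m),\\
a_n(k)=a_n+\tfrac12(q_n^k+q_{n+m}^k)-q_1^k,\qquad
a_{n+m}(k)=a_{n+m}+\tfrac12(q_n^k+q_{n+m}^k)-q_{n+1}^k .
\end{gathered}
\end{equation}
The sequence $(q^{k+l}-q^k)_{l\geq0}$ solves (\ref{model}) with the constants $a(k)$. Thus $a(k)\mapsto a(k+1)$ is a continuous map of the compact set of markings with $M$ vehicles into itself. We call it the \emph{marking map}.

\subsection{Reduction to one counter}

We look for trajectories along which the junction is never short of vehicles and the priority road never backs up to its entrance. The road sections can then be eliminated, as is done in~\cite{FGQ} for the eigenvalue problem. The unknown $Z$ below is twice the number of entries into the junction. From now on,
$$c=2(m-M).$$

\begin{lemma}\label{Red}
Assume $M\geq1+(m+n)/4$. Let $Z:\bbZ\to\bbR$ be nondecreasing and satisfy
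\begin{equation}\label{red}
\begin{aligned}
Z(k)&=\min\{Z(k-2)+2,\;\tfrac12Z(k-2)+V(k-m)+c\},\\
V(k)&=\sup_{l\leq k}W(l),\qquad W(l)=Z(l)-\tfrac12Z(l-n).
\end{aligned}
\end{equation}
Then there is a marking with $M$ vehicles whose trajectory satisfies, for $k\geq0$,
$$q_1^k=\tfrac14\big(Z(k-1)-Z(-1)\big),\qquad a_n(k)+a_{n+m}(k)=1-\tfrac12\big(Z(k+1)-Z(k)\big).$$
\end{lemma}

The proof is in the Appendix.

\section{Stop-and-Go Waves}\label{Waves}

We treat two cases together. They are distinguished by $\delta\in\{0,1\}$, and we always assume
\begin{equation}\label{standing}
m\text{ is odd},\qquad n+\delta\text{ is odd},\qquad p:=\frac{n-\delta m-2}{\delta+2}\geq K .
\end{equation}
The case $\delta=0$ will give the recession phase, and the case $\delta=1$ the large oscillations.

Two absolute constants are used. First $\Lambda$ is taken large. Then $K$ is taken large, and in particular such that $2^{1-K/2}\leq\Lambda^{-5}$. The constants implied by $O(\cdot)$ and $\asymp$ are absolute and do not depend on $\Lambda$ or $K$. We write $o(X)$ for $O(X/\Lambda)$.

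\subsection{Tails and restarts}

The profile of a stop is given by the function
$$T(x)=\max_{j=0,1,2,\dots}2^{-j}(2j-x).$$
It equals $-x$ for $x\leq-2$, and it interpolates $2^{-x/2}$ linearly between the even integers $x\geq-2$. We have
\begin{equation}\label{Trec}
T(x+2)=\max\{T(x)-2,\;T(x)/2\}.
\end{equation}
For $x\geq0$ we have $T(x+2)=T(x)/2$ and $2^{-x/2}\leq T(x)\leq2^{1-x/2}$, and the slope of $T$ lies between $-T/2$ and $-T/4$.

The advance of a restart caused by the tails is given by a function $\Phi(x,\alpha,\beta)$, defined for $\alpha\geq20$ and $\beta\geq\alpha+4$. It is $2$-periodic in $x$, and for $|x|\leq1$
\begin{equation}\label{Phi}
\Phi=A-\tfrac12B-\tfrac12\min\{A,\max\{B,x\}\},\qquad A=\tfrac12T(\alpha-x),\quad B=T(\beta-x).
\end{equation}
The values at $x=\pm1$ agree, so $\Phi$ is continuous. Let $\theta(x)\in[0,2)$ be the distance from $x$ up to the next even integer. Outside the \emph{windows} $2\bbZ+(0,T(\alpha))$, formula (\ref{Phi}) reduces to
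\begin{equation}\label{off}
\Phi=\tfrac12T(\alpha+\theta(x))-T(\beta+\theta(x)).
\end{equation}
For all $x$ we have $0\leq\Phi\leq T(\alpha)$ and
\begin{equation}\label{Phibound}
\tfrac14T(\alpha)-O(\epsilon)\leq\Phi\leq\tfrac12T(\alpha)+O(\epsilon),\qquad\epsilon=T(\beta)+T(\alpha)^2 .
\end{equation}

\subsection{The wave dynamics}

During the $i$-th wave the junction works at full capacity for about $\ell_i$ steps, and then stops. Since the first equation of (\ref{red}) links $k$ to $k-2$, a wave has one component $s\in\{0,1\}$ for each parity of time. The non-priority road is released at the times $im+x_i-sD_i$, and the tails advance the next wave by $f_i^s$.

A \emph{wave sequence} is a family $(\ell_i,x_i,D_i,\omega_i,f_i^0,f_i^1)_{i\in\bbZ}$ such that
\begin{align}
x_{i+1}-x_i&=p+\omega_i-f_i^0,\label{wx}\\
D_{i+1}-D_i&=f_i^1-f_i^0,\label{wD}\\
\ell_{i+1}-\delta\ell_i&=2(c+p+\omega_i),\label{wl}\\
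2\omega_i+\delta(2\omega_{i-1}+\omega_{i-2})&=D_i+\delta\big(f_{i-1}^0-2(c+p)\big),\label{wo}\\
f_i^s&=\Phi\big(x_i-s(D_i+1),\alpha_i^s,\beta_i^s\big),\label{wf}
\end{align}
where
\begin{equation}\label{ab}
\begin{aligned}
\alpha_i^s&=m-2-\ell_{i-\delta-1}+\sum_{l=1}^{\delta+2}\omega_{i-l}-\sum_{l=1}^{\delta+1}f_{i-l}^s,\\
\beta_i^s&=m+p+\omega_{i-1}-\ell_i+(-1)^sD_i .
\end{aligned}
\end{equation}
We also require $\delta|c+p|\leq1$ and
\begin{equation}\label{adm}
0<D_i\leq\tfrac12,\quad|\omega_i|\leq1,\quad0\leq f_i^s\leq1,\quad2p+\tfrac K2\leq\ell_i\leq m-\tfrac K2 .
\end{equation}

This description is exact.

\begin{theorem}\label{Exact}
Assume (\ref{standing}) and $M\geq1+(m+n)/4$. Every wave sequence defines a nondecreasing solution $Z$ of (\ref{red}), hence a marking with $M$ vehicles, with the following properties.
\begin{enumerate}
\item The numbers $\chi^-$ and $\chi^+$ are the lower and upper limits, as $N\to\infty$, of
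$$\frac{\sum_{i=0}^{N}\ell_i}{4\sum_{i=0}^{N}(m+p+\omega_i-f_i^0)}.$$
\item Put $b_i=im+x_i-p-\omega_{i-1}$. If $k\equiv i\pmod 2$ and $|k-b_i|\leq3$, then
$$Z(k+6)-Z(k-6)=k+6-b_i+O\big(T(\beta_{i-1}^0)\big).$$
\end{enumerate}
\end{theorem}

The proof is in the Appendix.

\subsection{Steering the waves}

Let $\nu$ be the order of $p$ in $\bbR/2\bbZ$. By (\ref{standing}), $\nu=4$ if $\delta=0$ and $\nu\in\{2,6\}$ if $\delta=1$. Put $h=2^{-p/2}$ and
$$\psi(\gamma)=\frac12\int_0^2\Big(\tfrac12T(\gamma+\theta)-T(\gamma+p+2+\theta)\Big)d\theta .$$
For $\gamma\geq0$,
\begin{equation}\label{psi}
\big(\tfrac14-O(h)\big)T(\gamma)\leq\psi(\gamma)\leq\tfrac12T(\gamma),\qquad\psi'(\gamma)=-\big(\tfrac18+O(h)\big)T(\gamma).
\end{equation}

A \emph{schedule} is a sequence $(\gamma_j,v_j,Q_j)_{j\in\bbZ}$ that satisfies the conditions below, where $F_j=T(\gamma_j)$.
\begin{itemize}
\item $K\leq\gamma_j\leq m-2p-K$.
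\item If $\delta=0$: $\;\gamma_j=m-n-2c$, $\;\Lambda F_j\leq v_j\leq2\Lambda F_j$ and $|v_{j+1}-v_j|\leq v_j^2$.
\item If $\delta=1$: $\;v_j=-c-p>0$, $\;\Lambda v_j^2/h\leq F_j\leq hv_j/\Lambda$ and $|\gamma_{j+1}-\gamma_j|\leq v_j$.
\item $Q_j$ is a positive integer such that
\begin{equation}\label{Q}
Q_jp+\frac2\nu\in2\bbZ,\qquad\Big|\frac2{\nu Q_j}-v_j+\psi(\gamma_j)\Big|\leq100\,v_j^2 .
\end{equation}
\end{itemize}
The first condition of (\ref{Q}) selects one residue class modulo $\nu$. In this class, the values of $2/(\nu Q)$ near $v_j-\psi(\gamma_j)$ are less than $20v_j^2$ apart. Therefore, once $\gamma_j$ and $v_j$ are given, there are at least two admissible values $Q$ and $Q+\nu$ for $Q_j$.

Put $t_0=0$ and $t_{j+1}=t_j+Q_j$, so that $t_jp+2j/\nu$ is an even integer. We call the indices $t_j$ the \emph{contacts}, and the interval $t_j\leq i<t_{j+1}$ the $j$-th \emph{stage}.

\begin{theorem}\label{Steer}
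Assume (\ref{standing}). For every schedule there is a wave sequence such that, on the $j$-th stage,
$$\ell_i=m-\gamma_j+O(1),\qquad\omega_i=v_j+O(F_j),\qquad f_i^s=O(F_j),$$
and $0\leq x_{t_j}-t_jp-2j/\nu\leq F_j/8$. If the schedule is constant, the sequences $\ell_i$, $\omega_i$ and $f_i^s$ can be taken periodic.
\end{theorem}

\begin{IEEEproof}
On a given stage we drop the index $j$ and put
$$\mu=F/v,\qquad\Theta=F^2+Fhv .$$
The definition of a schedule and the choice of $K$ give, in both cases,
\begin{equation}\label{scales}
Q\asymp1/v,\quad\mu=o(1),\quad v=o(\mu),\quad v^2=o(\Theta Q),\quad\Theta Q\asymp F(\mu+h)=o(F).
\end{equation}
If $\delta=1$ we also have $\mu=o(h)$, so that
\begin{equation}\label{scales1}
F^2=o(\Theta),\qquad F\mu=o(\Theta Q).
\end{equation}
From one stage to the next, $F$ and $v$ change by a factor $1+O(v)$, and $Q$ changes by $O(1)$.

\smallskip
\emph{The unknowns.} We use the variables
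\begin{gather*}
f_i\in[0,F]\ \text{ for all }i,\qquad\kappa_i\in[-C_0\Theta,0]\ \text{ for $i$ not a contact},\\
\Gamma_j\in(\delta+2)v+[-20F,20F],\qquad\varphi_j\in[0,F/8],\qquad y_j\in[-\tfrac1{10},\tfrac1{10}].
\end{gather*}
When $\delta=0$ we set $y_j=0$. The absolute constant $C_0$ is fixed in Step 3. Until then, only the terms $o(\cdot)$ depend on it, and $\Lambda$ is chosen afterwards.

From these variables we build a candidate sequence. Let $I_{t_j+1}=\Gamma_j$, and let $I_{i+1}=I_i+\kappa_i$ when $i$ is not a contact. At the contacts, define $\kappa_{t_j}=\Gamma_j-I_{t_j}$. Put
$$f_i^0=f_i,\qquad f_{i+\delta+2}^1=f_i+\kappa_i,\qquad D_i=I_{i-\delta-2}-\sum_{l=1}^{\delta+2}f_{i-l}.$$
Then (\ref{wD}) holds. Let $\omega$ be the bounded solution of (\ref{wo}), which now reads
\begin{equation}\label{omega}
2\omega_i+\delta(2\omega_{i-1}+\omega_{i-2})=I_{i-\delta-2}-f_{i-\delta-1}-f_{i-\delta-2}+2\delta v .
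\end{equation}
For $\delta=1$ it is obtained by convolution with the coefficients of
\begin{equation}\label{filter}
\frac1{2+2z+z^2}=\frac{2-2z+z^2}{4+z^4}.
\end{equation}
These coefficients decay geometrically. Their sum is $1/5$ and the sum of their moduli is $5/3$. In both cases,
\begin{equation}\label{apriori}
I_i,\;D_i=(\delta+2)v+O(F),\qquad\omega_i=v+O(F),\qquad f_i^s=O(F).
\end{equation}

On the $j$-th stage define
$$x_i=ip+\frac{2j}\nu+\varphi_j+\sum_{l=t_j}^{i-1}(\omega_l-f_l).$$
If $\delta=0$, define $\ell_i$ by (\ref{wl}). If $\delta=1$, put
$$\ell_i=m-2-\gamma_j+y_j+2\sum_{l=t_j}^{i-1}(\omega_l-v).$$
Then (\ref{ab}) gives
\begin{equation}\label{abest}
\alpha_i^s=\gamma_j-y_j+O(\mu),\qquad\beta_i^s=\gamma_j-y_j+p+2+O(\mu),
\end{equation}
except that the estimate of $\alpha_i^s$ involves $j-1$ at the first two indices of the stage. If $\delta=0$, the errors in (\ref{abest}) are $O(v)$. Let $\Phi_i^s$ be the right-hand side of (\ref{wf}). It lies in $[0,F]$ by (\ref{Phibound}). Put
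$$\tilde\kappa_i=\Phi_{i+\delta+2}^1-\Phi_i^0 .$$

The equations still to be satisfied are $f_i=\Phi_i^0$, the equality $\kappa_i=\tilde\kappa_i$ away from the contacts, and the vanishing of the residuals
\begin{align*}
R_j^\Gamma&=\varphi_j-\varphi_{j+1}-\frac2\nu+\sum_{l=t_j}^{t_{j+1}-1}(\omega_l-f_l),\\
R_j^y&=y_j-y_{j+1}+\gamma_{j+1}-\gamma_j+2\sum_{l=t_j}^{t_{j+1}-1}(\omega_l-v)\qquad(\delta=1\text{ only}),\\
R_j^\varphi&=\tilde\kappa_{t_j}-\kappa_{t_j}.
\end{align*}
Consider the map
$$f_i\mapsto\Phi_i^0,\quad\kappa_i\mapsto[\tilde\kappa_i],\quad\Gamma_j\mapsto[\Gamma_j-R_j^\Gamma],\quad y_j\mapsto[y_j-R_j^y],\quad\varphi_j\mapsto[\varphi_j-R_j^\varphi],$$
where the brackets denote projection on the interval of the variable. It sends a product of compact intervals into itself and is continuous for the product topology. By the Schauder--Tychonoff theorem it has a fixed point. For a constant schedule the map preserves the variables that repeat from stage to stage, and we take the fixed point among them.

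At the fixed point, $f_i=\Phi_i^0$. Moreover, a residual vanishes as soon as we know that it would be positive at the upper end of the interval of its variable and negative at the lower end. We check the remaining equations in turn.

\smallskip
\emph{Step 1: the residual $R^\Gamma$.} Let $\mean f_j$ be the mean of $f_i$ on the $j$-th stage, and let $\mean I_j$ be the mean of $I_i$ for $t_j<i\leq t_{j+1}$. We sum (\ref{omega}) over the stage and use (\ref{apriori}) and (\ref{Q}). This gives
$$(2+3\delta)R_j^\Gamma/Q=\mean I_j-(\delta+2)v-(4+3\delta)\mean f_j+(2+3\delta)\psi(\gamma_j)+O(v^2).$$
Here $\mean I_j=\Gamma_j+o(F)$, and the terms in $\mean f_j$ and $\psi$ together have modulus at most $7F$. The signs at the two ends are therefore the right ones, and $R_j^\Gamma=0$. Thus (\ref{wx}) holds, and
\begin{equation}\label{meanI}
\mean I_j=(\delta+2)v_j+(4+3\delta)\mean f_j-(2+3\delta)\psi(\gamma_j)+O(v^2).
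\end{equation}

For $0\leq k\leq Q$, put $\zeta_k=x_{t_j+k}-(t_j+k)p-2j/\nu$, so that $x_{t_j+k}\equiv kp+\zeta_k$ modulo $2$. The sequence $\zeta_k$ goes from $O(F)$ to $2/\nu+O(F)$ by steps $v+O(F)$. Hence
\begin{equation}\label{zeta}
\zeta_k=\frac{2k}{\nu Q}+O(\mu),\qquad\frac v2\leq\zeta_k\leq\frac2\nu-\frac v2\qquad(0<k<Q).
\end{equation}
Since $(\delta+2)p-1$ is even, we also have
\begin{equation}\label{lag}
x_{i+\delta+2}-D_{i+\delta+2}-1\equiv x_i-r_i\pmod2,\qquad r_i:=I_i-\sum_{l=0}^{\delta+1}\omega_{i+l}=O(F).
\end{equation}
Now $kp\in(2/\nu)\bbZ$ and $F=o(v)$. So, if $i$ is not a contact, both $\Phi_i^0$ and $\Phi_{i+\delta+2}^1$ are given by (\ref{off}), with the values $\theta(x_i)$ and $\theta(x_i)+r_i$ of $\theta$.

\smallskip
\emph{Step 2: the residual $R^y$.} For $0<k<Q$ we have $\theta(x_{t_j+k})=2d_k/\nu-\zeta_k$. Here $d_k\in\{1,\dots,\nu\}$ depends only on $k$ modulo $\nu$ and takes each value once in a period. By (\ref{abest}) and (\ref{zeta}), the mean of $f$ is then, up to $O(F\mu)$, a Riemann sum for $\psi$:
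\begin{equation}\label{meanf}
\mean f_j=\psi(\gamma_j-y_j)+O(F\mu).
\end{equation}

Let $\delta=1$. From $R_j^\Gamma=0$, (\ref{Q}) and (\ref{meanf}) we obtain
$$R_j^y=y_j-y_{j+1}+2Q\big(\psi(\gamma_j-y_j)-\psi(\gamma_j)\big)+O(\mu^2+v).$$
At $y_j=\pm1/10$, the term containing $\psi$ has the sign of $y_j$ and is of order $\mu$, by (\ref{psi}). The error is $o(\mu)$, and $y_j-y_{j+1}$ is zero or has the sign of $y_j$. Hence $R_j^y=0$. So (\ref{wl}) holds, and $y_{j+1}-y_j=O(\mu)$.

In both cases we now have
\begin{equation}\label{crude}
\mean f_j-\mean f_{j-1}=O(F\mu).
\end{equation}
With (\ref{meanI}), this shows that $\kappa_i=o(F)$ for all $i$, including the contacts. Put $\tau=T(\gamma_j-y_j)/2$, so that $0.47F\leq\tau\leq0.53F$. By (\ref{Phibound}), on the $j$-th stage and its two neighbors,
\begin{equation}\label{frange}
\tau/2-o(F)\leq f_i^s\leq\tau+o(F).
\end{equation}

\smallskip
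\emph{Step 3: $I$ decreases between the contacts.} Suppose that $i$ is not a contact. Write $\theta=\theta(x_i)$, $\alpha=\alpha_i^0$ and $\alpha'=\alpha_{i+\delta+2}^1$, and define $\beta,\beta'$ in the same way. By Step 1,
\begin{equation}\label{kappa}
\tilde\kappa_i=\tfrac12\big[T(\alpha'+\theta+r_i)-T(\alpha+\theta)\big]-\big[T(\beta'+\theta+r_i)-T(\beta+\theta)\big].
\end{equation}
The increments of $\ell$ and $\omega$ are $O(F)$. Therefore (\ref{ab}) gives
$$\beta'-\beta+r_i=-2(\delta+2)v+O(F),\qquad\alpha'-\alpha+r_i=O(F).$$
The second bracket in (\ref{kappa}) is thus positive and of order $Fhv$. The first is $O(F^2)$, which is negligible when $\delta=1$, by (\ref{scales1}).

When $\delta=0$ we need the sign of the first bracket. In this case $\omega_i=D_i/2$, and (\ref{wD}), (\ref{wl}), (\ref{ab}) and (\ref{lag}) give, for all $i$,
\begin{equation}\label{zero}
\alpha_i^s=\gamma_j+\tfrac12(f_{i-2}^1-f_{i-2}^0)-f_{i-1}^s,\qquad r_i=f_{i+1}^1+\tfrac12(f_i^0+f_i^1).
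\end{equation}
Using (\ref{frange}), we get
$$\alpha'-\alpha+r_i=f_i^1+f_{i-1}^0+\tfrac12(f_{i-2}^0-f_{i-2}^1)\geq\tfrac34\tau-o(F).$$
The first bracket is therefore negative and of order $F^2$.

In both cases,
\begin{equation}\label{drift}
-C_1\Theta\leq\tilde\kappa_i\leq-c_1\Theta,
\end{equation}
where $c_1,C_1>0$ are absolute and independent of $C_0$. We take $C_0=C_1$. The projection is then inactive, and $\kappa_i=\tilde\kappa_i$.

\smallskip
\emph{Step 4: $I$ increases at the contacts.} We have
$$\kappa_{t_j}=\big(\Gamma_j-\mean I_j\big)+\big(\mean I_j-\mean I_{j-1}\big)+\big(\mean I_{j-1}-I_{t_j}\big).$$
By (\ref{drift}), the first and third terms are positive and of order $\Theta Q$. In view of (\ref{meanI}) and (\ref{scales}), we obtain $\kappa_{t_j}>0$ once we know that
\begin{equation}\label{fine}
\mean f_j-\mean f_{j-1}=o(\Theta Q).
\end{equation}
For $\delta=1$ this follows from (\ref{crude}) and (\ref{scales1}).

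For $\delta=0$ we compare the two stages directly. Put $H_k=\sum_{0\leq l<k}f_{t_j+l}$. By (\ref{wx}) and (\ref{omega}),
$$\zeta_k=\tfrac12k\Gamma_j-2H_k+O(F+\Theta Q^2).$$
We eliminate $\Gamma_j$ by means of the case $k=Q$:
$$\zeta_k=\frac kQ\Big(\frac2\nu+2H_Q\Big)-2H_k+O(F+\Theta Q^2).$$
Let primes refer to the stage $j-1$, and let $E$ be the maximum of $|H_k-H'_k|$ for $k\leq\min(Q,Q')$. Since $Q-Q'=O(1)$,
$$\zeta_k-\zeta'_k=O(E+v+\Theta Q^2).$$
The integers $d_k$ are the same on both stages, and the values of $\alpha$ and $\beta$ agree up to $O(v)$. So (\ref{off}) gives, for $0<k<\min(Q,Q')$,
$$f_{t_j+k}-f_{t_{j-1}+k}=O\big(F(E+v+\Theta Q^2)\big).$$
Summing, we find $E=O(F+\mu E+\mu\Theta Q^2)$. Since $\mu=o(1)$, this implies $E=O(F+\mu\Theta Q^2)$. The left-hand side of (\ref{fine}) is therefore $O(Fv+\mu\Theta Q)=o(\Theta Q)$.

Together with Step 2, this proves
\begin{equation}\label{needed}
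0<\kappa_{t_j}=o(F).
\end{equation}

\smallskip
\emph{Step 5: the residual $R^\varphi$.} Let $i=t_j$. We first show that $r_i\geq\tau/5$. For $\delta=0$ this follows from (\ref{zero}) and (\ref{frange}).

For $\delta=1$, put $J=I_i-3v$. By (\ref{meanI}), (\ref{meanf}) and (\ref{psi}),
$$J=7\psi(\gamma_j-y_j)-5\psi(\gamma_j)+o(F)\geq0 .$$
On the stages $j-1$ and $j$ we have $I_l-3v=J+o(F)$ and $|f_l+f_{l-1}-3\tau/2|\leq\tau/2+o(F)$. Earlier stages contribute $o(F)$ to the convolution with (\ref{filter}). Hence
$$\omega_i-v\leq\frac15\Big(J-\frac{3\tau}2\Big)+\frac53\cdot\frac\tau2+o(F)=\frac J5+\frac{8\tau}{15}+o(F).$$
Using (\ref{omega}) at the index $i+2$, we conclude that
$$r_i=\tfrac12\big(J+f_i+f_{i-1}-(\omega_i-v)\big)+o(F)\geq\tfrac7{30}\tau-o(F)\geq\tau/5 .$$

By (\ref{lag}), the first arguments of $\Phi_i^0$ and $\Phi_{i+\delta+2}^1$ are $\varphi_j$ and $\varphi_j-r_i$ modulo $2$.
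\begin{itemize}
\item If $\varphi_j=0$, both are outside the windows, with $\theta=0$ and $\theta=r_i$. Formula (\ref{kappa}) and the estimates of Step 3 apply. They give $\tilde\kappa_i<0$, so $R_j^\varphi<0$ by (\ref{needed}).
\item If $\varphi_j=F/8$, we use (\ref{Phi}). In both evaluations $A=\tau+o(F)$ and $B=o(F)$. Hence
$$\tilde\kappa_i=\tfrac12\min\{F/8,r_i\}+o(F)\geq F/30,$$
so $R_j^\varphi>0$ by (\ref{needed}).
\end{itemize}
Therefore $R_j^\varphi=0$, and (\ref{wf}) holds for all $i$ and $s$. The bounds (\ref{adm}) and the estimates of the theorem follow from (\ref{apriori}), (\ref{frange}) and the definitions of $x_i$ and $\ell_i$.
\end{IEEEproof}

\section{Traffic Application}\label{Appl}

\subsection{Large oscillations of the average flow}

\begin{theorem}\label{Macro}
Let $m$ be odd and $n$ even, with $p=(n-m-2)/3\geq K$. Let $\Gamma>0$ be such that the interval
$$\mathcal G=\big[\,\Gamma+p+K,\;\min\{2\Gamma-p,\;m-2p\}-K\,\big]$$
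is not empty, and put
$$M=\frac{5m+n-2}6+2^{-1-\Gamma/2}.$$
For all $\gamma'\leq\gamma''$ in $\mathcal G$ there is a marking with $M$ vehicles such that
$$\chi^-=\frac{m-\gamma''}{4(m+p)}+O\Big(\frac1m\Big),\qquad\chi^+=\frac{m-\gamma'}{4(m+p)}+O\Big(\frac1m\Big).$$
If $\gamma'=\gamma''$, the marking can be chosen so that the growth rate exists.
\end{theorem}

\begin{IEEEproof}
Take $\delta=1$. Then $v=-c-p=2^{-\Gamma/2}$. By the choice of $K$, every $\gamma\in\mathcal G$ satisfies
$$\Lambda v^2/h\leq T(\gamma)\leq hv/\Lambda,\qquad K\leq\gamma\leq m-2p-K .$$
So any sequence in $\mathcal G$ with steps at most $v$ can be completed into a schedule. Since $M>m$ and $n<5m/2$, we also have $M\geq1+(m+n)/4$.

By Theorems~\ref{Exact} and~\ref{Steer}, the numbers $\chi^\pm$ are the extreme limits of weighted means of the ratios
$$\frac{\ell_i}{4(m+p+\omega_i-f_i^0)}=\frac{m-\gamma_j}{4(m+p)}+O\Big(\frac1m\Big).$$
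Let $\gamma_j$ travel back and forth between $\gamma'$ and $\gamma''$ and rest at each end. Choose the rests so that the length of each one, divided by the time elapsed before it, tends to infinity. This gives the two limits. If $\gamma'=\gamma''$, take a constant schedule and the periodic solution.
\end{IEEEproof}

\begin{corollary}\label{Main}
Let $m$ be odd and $n$ even, with $3K+2\leq n-m\leq m/4$. Put
$$M=\frac{5m+n-2}6+2^{-1-m/4}.$$
For all $0\leq\chi'\leq\chi''\leq1/8$ there is a marking with $M$ vehicles such that
$$\liminf_k\frac{q_i^k}k=\chi'+O\Big(\frac{n-m}m\Big),\qquad\limsup_k\frac{q_i^k}k=\chi''+O\Big(\frac{n-m}m\Big).$$
If $\chi'=\chi''$, the marking can be chosen so that the limit exists.
\end{corollary}

\begin{IEEEproof}
Take $\Gamma=m/2$. The interval $\mathcal G=[m/2+p+K,\,m-2p-K]$ is not empty, because $K\leq p\leq m/12$. Its image under $\gamma\mapsto(m-\gamma)/(4(m+p))$ is an interval whose ends are within $O(p/m)$ of $0$ and $1/8$.
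\end{IEEEproof}

Fix $n-m$ and let $m$ tend to infinity. The density tends to $1/2$, and the three nonnegative eigenvalues tend to $0$, $1/6$ and $1/4$. With one and the same number of vehicles, the time average of the flow can oscillate for ever between almost $0$ and almost $1/8$. It can also converge to a value close to any prescribed number of this interval. The influence of the initial marking therefore does not always disappear on long roads.

The two roads need not have almost equal lengths. For instance, if $n/m\to5/4$, Theorem~\ref{Macro} with $\Gamma=m/2$ gives markings for which $\chi^-\to1/26$ and $\chi^+\to5/52$.

\subsection{The recession phase}

In Theorem~\ref{Macro} the density is tuned to the road lengths. In the recession phase no tuning is needed.

\begin{theorem}\label{Recession}
Let $m>n\geq2K+2$ be odd. For every real $M$ such that
$$\frac{3m+n}4+K\leq M\leq m-K,$$
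there is a marking with $M$ vehicles whose growth rate does not exist.
\end{theorem}

\begin{IEEEproof}
Take $\delta=0$, so that $p=(n-2)/2$. The number $\gamma=m-n-2c=4M-3m-n$ lies in $[K,m-2p-K]$, and $M\geq1+(m+n)/4$. Put $F=T(\gamma)$. Let $v_j$ travel back and forth between $\Lambda F$ and $2\Lambda F$, with rests as in the previous proof. On the $j$-th stage, (\ref{wl}) and Theorem~\ref{Steer} give
$$\frac{\ell_i}{4(m+p+\omega_i-f_i^0)}=\frac{c+p+v_j}{2(m+p+v_j)}+O\Big(\frac Fm\Big).$$
Since $0\leq c\leq m/2$ and $p\leq m/2$, the derivative of the main term with respect to $v_j$ is positive and of order $1/m$. The constant in the error term does not depend on $\Lambda$. Hence $\chi^+-\chi^-\asymp\Lambda F/m>0$.
\end{IEEEproof}

Here $F\asymp2^{-\gamma/2}$. The oscillation obtained is thus exponentially small in the distance from $M$ to the beginning of the phase.

\subsection{Chaos at one junction}

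\begin{theorem}\label{Chaos}
Under the assumptions of Theorem~\ref{Macro} or of Theorem~\ref{Recession}, the marking map with $M$ vehicles has positive topological entropy.
\end{theorem}

\begin{IEEEproof}
Keep $\gamma_j$ and $v_j$ constant, and choose each $Q_j$ freely between two admissible values $Q$ and $Q+\nu$. For each of the $2^N$ words $(Q_0,\dots,Q_{N-1})$, take a trajectory given by Theorem~\ref{Steer}.

Consider two words that first differ at the index $j$, and put $i=t_j+Q$. This index is a contact for one trajectory, and comes $\nu$ steps before a contact for the other. The two values of $x_i$, and hence those of $b_i$, differ by $\nu v+O(F)$. By the second part of Theorem~\ref{Exact}, the two values of $Z(k+6)-Z(k-6)$ differ by at least $v$, for a common $k$ near $b_i$. By Lemma~\ref{Red}, the two values of $a_n+a_{n+m}$ then differ by at least $v/24$ at one of these twelve times.

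We have obtained $2^N$ orbits that are separated, by a distance independent of $N$, within a time $O(NQm)$.
\end{IEEEproof}

\subsection{Networks with many junctions}

Consider a network in which each junction has one incoming and one outgoing road of each kind. Assume that all priority roads have length $n$ and all the others length $m$. Put the same marking on all roads of the same kind, and on all junctions. By induction on time, the counters at every junction follow (\ref{model}). The conclusions of this section therefore hold for every such network, with the same conditions on $m$ and $n$, and with $M$ vehicles per junction.

\section{Conclusion}

In the fluid model of two roads with one priority junction, the average flow is not defined for every marking. This is not only an effect of small systems. On long roads of suitable lengths, a single density allows the time average to sweep almost all of $[0,1/8]$. For long odd roads, non-existence and positive entropy occur along the whole recession phase, except possibly near its ends.

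A general fundamental diagram for this model must therefore refer to a restricted class of markings. Our trajectories evolve on exponentially long time scales and depend on exponentially small tails, so one should not expect to see them in simulations. We do not know whether the growth rate exists for Lebesgue almost every marking, or for every marking with values in $\{0,1\}$. The other parities of $m$ and $n$ also remain open.

\section{Appendix}

\begin{IEEEproof}[Proof of Lemma~\ref{Red}]
Put $S=Z/2$, $P=V/2$, $U=S-P$ and
$$X(k)=\tfrac12S(k-1),\qquad Y(k)=\min\{1-\tfrac c2+\tfrac12S(k-1),\;P(k-m+1)\}.$$
Then (\ref{red}) gives
\begin{equation}\label{SU}
S(k+1)=\tfrac c2+X(k)+Y(k),\qquad U(k)=\min\{S(k)-P(k-1),\;X(k-n+1)\}.
\end{equation}
The sequences $S$, $P$, $X$ and $Y$ are nondecreasing. So is $U$, since both terms of its minimum are at least $U(k-1)$. Moreover $S(k+2)\leq S(k)+1$. As $S=U+P$ and $S(k+1)=c/2+X(k)+Y(k)$, it follows that
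\begin{equation}\label{cap}
G(k+2)\leq G(k)+1\qquad\text{for }G=U,P,X,Y .
\end{equation}

We have $S(k)-S(k-l)\leq(l+1)/2$ for $l\geq0$. Hence
$$P(k)\leq\tfrac12S(k)+\tfrac{n+1}4,\qquad U(k)\geq\tfrac12S(k)-\tfrac{n+1}4,\qquad Y(k)\geq\tfrac12S(k+1)-\tfrac c2 .$$
These inequalities and the assumption on $M$ give
\begin{equation}\label{slack}
X(k)-U(k-n+1)\leq\tfrac n2\leq n-1,\qquad P(k)-Y(k-m+1)\leq\tfrac{m+n}4+\tfrac c2\leq m-1 .
\end{equation}

For $k\in\bbZ$ define
\begin{align*}
\hat q_j^k&=\min\{X(k-j+1),\;U(k-n+j)+n-j\},&&1\leq j\leq n,\\
\hat q_{n+j}^k&=\min\{Y(k-j+1)+j-1,\;P(k-m+j)\},&&1\leq j\leq m .
\end{align*}
By (\ref{SU}), (\ref{slack}) and the definition of $Y$, we have $\hat q_1=X$, $\hat q_n=U$, $\hat q_{n+1}=Y$ and $\hat q_{n+m}=P$.

The sequence $\hat q$ solves (\ref{model}) with the constants $a_i=0$ for $i\leq n$, $a_i=1$ for $n<i<n+m$, and $a_{n+m}=1-c/2$. Indeed, substitute $\hat q$ in a right-hand side of (\ref{model}). We recover the terms that define the left-hand side, together with extra terms. Each extra term is at least the left-hand side, by (\ref{cap}) or (\ref{slack}).

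These constants sum to $M$, but they need not form a marking. Apply (\ref{rebase}) to $\hat q$ at $k=0$. The new constants have the same sum, and $\hat q^k-\hat q^0$ solves (\ref{model}) with them. Since $\hat q^1\geq\hat q^0$, every term of the minima in (\ref{model}) at $k=0$ is nonnegative. The new constants therefore form a marking. The two formulas of the lemma follow from $\hat q_1=X$ and from (\ref{SU}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Exact}]
Choose numbers $L_i$ with $L_i-L_{i-1}=\ell_i$. For $s\in\{0,1\}$, define the release, beginning and end times of the $i$-th wave by
$$u_i^s=im+x_i-sD_i,\qquad b_i^s=u_i^s-p-\omega_{i-1},\qquad e_i^s=b_i^s+\ell_i,$$
and put $g_i^s=b_i^s-L_{i-1}$. We omit the superscript when $s=0$. Equations (\ref{wx})--(\ref{wo}) and (\ref{ab}) give
\begin{gather}
b_{i+1}^s=u_i^s+m-f_i^s,\qquad u_i^s=g_i^s+\tfrac12(L_i+L_{i-\delta-1})-c,\label{id1}\\
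\ell_{i+1}=2c+n-2+g_{i-\delta}^0-g_i^1,\label{id2}\\
\alpha_i^s=u_i^s-n-e_{i-\delta-1}^s,\qquad\beta_i^s=u_i^s+m-e_i^{1-s}.\label{id3}
\end{gather}
For (\ref{id2}) with $\delta=1$, one uses $g_i^0-g_{i-1}^0=m+p+\omega_{i-2}-f_{i-1}^0-\ell_{i-1}$.

Measured from $b_i$, and up to $O(1)$, the relevant times are
$$\begin{array}{|c|c|c|c|c|c|}\hline
u_i&b_{i-\delta}+n&e_i&e_{i-\delta}+n&b_{i+1}&u_{i+1}\\\hline
p&2p&\ell_i&\ell_i+2p&m+p&m+2p\\\hline
\end{array}$$
By (\ref{adm}), each of the following inequalities holds with a margin of at least $K/3$:
\begin{equation}\label{order}
b_i<u_i<b_{i-\delta}+n<e_i<e_{i-\delta}+n<u_{i+1},\qquad e_i<b_{i+1}.
\end{equation}

\emph{Definition of $Z$.} The \emph{label} of an integer $k$ for the wave $i$ is the $s\in\{0,1\}$ with $s\equiv k-i\pmod2$. Put
$$Z_i(k)=L_i-T(k-e_i^s).$$
For $k\leq e_i^s-2$ this equals $k-g_i^s$. We call this range the linear part of the wave. By (\ref{Trec}),
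\begin{equation}\label{Zi}
Z_i(k)=\min\{Z_i(k-2)+2,\;\tfrac12Z_i(k-2)+\tfrac12L_i\}.
\end{equation}
Let $k_i^s$ be the integer of label $s$ such that $\varphi=u_i^s-k_i^s\in[-1,1)$. Since $m$ is odd, $\varphi\equiv x_i-s(D_i+1)$ modulo $2$. Let $A$ and $B$ be as in (\ref{Phi}), with the arguments $(\varphi,\alpha_i^s,\beta_i^s)$.

In the parity class of $k_i^s+m$, we let $Z$ pass from $Z_i$ to $Z_{i+1}$ at this time, where it takes the value
$$Z(k_i^s+m)=L_i+z,\qquad z=(A-\varphi)^+-B .$$
For each $i$ there is one such time in each parity class, so $Z$ is defined on $\bbZ$.

\emph{Computation of $V$.} Up to $O(1)$, $Z$ coincides with the continuous function $\bar Z$ that has slope $1$ on each $[b_i,e_i]$ and equals $L_i$ on $[e_i,b_{i+1}]$. So $W$ is within $O(1)$ of $\bar W(t)=\bar Z(t)-\bar Z(t-n)/2$. By (\ref{order}), the slope of $\bar W$ is
\begin{itemize}
\item at least $1/2$ on $[b_i,e_i]$, and equal to $1$ on $[u_i-K/4,u_i+K/4]$;
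\item at most $0$ on $[e_i,b_{i+1}]$, and equal to $-1/2$ on $[e_i,e_i+K/4]$.
\end{itemize}

The maximum of $W$ on $[b_i,b_{i+1}]$ is therefore reached within $O(1)$ of $e_i$. For such a $k$ of label $s$, the time $k-n$ is in the linear part of the wave $i-\delta$. Its label for that wave is $1-s$, because $n+\delta$ is odd. With $y=k-e_i^s$, we get
$$W(k)=\tfrac12\big(L_i+n+g_{i-\delta}^{1-s}-g_i^s\big)-\big(T(y)+\tfrac y2\big).$$
Now $T(y)+y/2\geq1$, with equality on $[-2,0]$. As $D_i$ and $D_{i-\delta}$ are positive, the best label is $s=1$. By (\ref{id2}), the maximum equals $L_{i+1}/2-c$, and it is reached at a time not later than $e_i$.

Next let $|k-u_i|\leq K/4$, with $k$ of label $s$. Then $k$ is in the linear part of the wave $i$. The time $k-n$ is in the tail of the wave $i-\delta-1$, with the same label $s$. By (\ref{id1}) and (\ref{id3}),
$$W(k)+c-\tfrac12L_i=w(k):=k-u_i^s+\tfrac12T(k-u_i^s+\alpha_i^s).$$
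The function $w$ increases with $k$, since $D_i\leq1/2$. Together with the slopes of $\bar W$, this gives
\begin{equation}\label{Vformula}
V(k)+c-\tfrac12L_i\;
\begin{cases}
=0,&e_{i-1}\leq k\leq u_i-K/4,\\
=w(k)^+,&|k-u_i|\leq K/4,\\
\geq\frac12(k-u_i)+\frac K8-O(1),&u_i+K/4\leq k\leq e_i .
\end{cases}
\end{equation}

\emph{The equation for $Z$.} We check the first equation of (\ref{red}) at the time $k+m$, for $e_{i-1}\leq k<e_i$ and $k$ of label $s$ for the wave $i$. There are four cases.
\begin{enumerate}
\item $k\leq k_i^s-2$. Here $V(k)+c=L_i/2$, and the equation is (\ref{Zi}).

\item $k=k_i^s$. Here $w(k)=A-\varphi$. The time $k+m$ has label $1-s$ for the wave $i$, so $Z(k+m-2)=L_i-2B$ by (\ref{id3}). The right-hand side is $L_i+\min\{2-2B,z\}=L_i+z$.

\item $k=k_i^s+2$. Here $w(k)=2-\varphi+A/2$, and the right-hand side is
$$L_i+2-\varphi+\min\{z+\varphi,\;(z+A)/2\}.$$
Considering $\varphi\leq A$ and $\varphi\geq A$ separately, we see that this minimum is the expression (\ref{Phi}), that is, $f_i^s$. By (\ref{id1}), the total equals $Z_{i+1}(k+m)$.

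\item $k\geq k_i^s+4$. Both $k+m$ and $k+m-2$ are in the linear part of the wave $i+1$. The equation amounts to
$$V(k)+c-\tfrac12L_i\geq\tfrac12(k-u_i^s+f_i^s)+1 .$$
This follows from (\ref{Vformula}), because $k-u_i^s\geq3$ and $f_i^s\leq1$.
\end{enumerate}

\emph{Monotonicity.} On the linear part of each wave the increments of $Z$ are $1\pm D_i>0$. Since $V$ is nondecreasing, (\ref{red}) shows that $Z(k-2)\geq Z(k-3)$ implies $Z(k)\geq Z(k-1)$. Hence $Z$ is nondecreasing, and Lemma~\ref{Red} applies.

Finally, $Z(k)=L_i+O(m)$ for $u_i\leq k\leq u_{i+1}$, and $u_{i+1}-u_i=m+p+\omega_i-f_i^0$. This gives the first property. For $k$ as in the second property,
$$Z(k+6)=L_{i-1}+k+6-b_i,\qquad Z(k-6)=L_{i-1}-T\big(\beta_{i-1}^0+O(1)\big),$$
which completes the proof.
\end{IEEEproof}

\end{document}
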